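\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\p}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\A}{\bm{A}}
\newcommand{\F}{\bm{F}}
\newcommand{\eye}{\bm{I}}

\title{\bf Hidden Convexity in 1D Fourier Phase Retrieval:\\ A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Eldar and Sidiropoulos showed that the semidefinite relaxation of least-squares 1D Fourier phase retrieval is exact, that a second semidefinite program returns an optimal minimum phase signal, and that a large leading impulse makes any signal identifiable. This paper gives a short self-contained proof. One exchange argument shows that every vector in the range of an optimal matrix of the second program is minimum phase. Rank one, uniqueness and exactness then follow at once, without the Fej\'er--Riesz theorem or Schur complements. The same exchange gives a rounding rule for approximate solutions, with an explicit error bound.
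\end{abstract}
\noindent\textbf{Keywords:} phase retrieval, hidden convexity, minimum phase, spectral factorization, semidefinite programming.

\section{Introduction}
Detectors in optics and crystallography record the intensity of a Fourier transform and lose its phase. For a 1D signal this causes two difficulties: many signals share the same intensities, and fitting a signal to noisy intensities is a nonconvex problem. See \cite{BBE} for a survey.

Huang, Eldar and Sidiropoulos \cite{HES} addressed both. They showed that the semidefinite program (SDP) known as PhaseLift \cite{CESV} has the same optimal value as the least-squares problem; a related result for Toeplitz quadratic programs is in \cite{KS}. They extracted an optimal minimum phase signal by maximizing the corner entry $X_{00}$ of the lifted matrix, and they restored identifiability by adding an impulse. The substance of their proof lies in quoted results on spectral factorization.

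We know of two short routes to those results, and each has two stages. The first route begins with the Fej\'er--Riesz theorem. One factors the spectrum completely, pairs its zeros across the unit circle, and shows that zeros on the circle have even order \cite{DR}. One then identifies the maximizer of $X_{00}$ through the extremal property of minimum phase factors among vector-valued ones; see \cite[Theorem~3.6]{DW}, and \cite[Proposition~5.1]{McC} for the real line. The second route is that of McLean and Woerdeman \cite{MW} and Dumitrescu \cite[Section~2.6.1]{Dum}, and is the closest to ours.\footnote{The arguments of \cite{MW,Dum} are described from memory.} It proves that the maximizer has rank one by taking a Schur complement and shifting it along the diagonal. It then obtains minimum phase by a separate appeal to the extremal property.

Here the two stages become one. We prove minimum phase \emph{first}, for every vector in the range of a maximizer of unknown rank. The rank bound is then automatic, because a two-dimensional space of polynomials contains a nonzero polynomial that vanishes at the origin.

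The tools are old. Reflection of zeros is the classical source of ambiguity in phase retrieval \cite{Hof}. Reflecting a zero in one column of a factor is a standard step in matrix spectral factorization; in \cite{Eph} it is applied after the Fej\'er--Riesz theorem has supplied a factor of the right size. Averaging two low-rank maximizers to prove uniqueness appears in \cite[Proposition~3.1]{McC}. Our contribution is the observation that reflection alone also controls the rank, so that the first stage of either route can be dropped.

Section~\ref{sec:problem} states the theorem. Section~\ref{sec:sf} contains the exchange argument, and Sections~\ref{sec:convex} and~\ref{sec:impulse} deduce the theorem from it. Section~\ref{sec:alg} treats inexact SDP solutions. The appendices correct an auxiliary claim of \cite{HES} and recover the Fej\'er--Riesz theorem.

Indices start at $0$. We write $(\cdot)^*$ for the conjugate and $(\cdot)^H$ for the conjugate transpose. The \emph{disc} is $|z|<1$ and the \emph{circle} is $|z|=1$.

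\section{The Phase Retrieval Problem}\label{sec:problem}
Identify $\x\in\C^N$ with the polynomial $x(z)=\sum_{n=0}^{N-1}x_nz^n$, so that its $z$-transform is $x(1/z)$. We call $\x$ \emph{minimum phase} if $x(z)$ has no zero in the disc, or if $\x=\bm{0}$. As in \cite{HES}, zeros on the circle are allowed. A nonzero minimum phase vector has $x_0=x(0)\ne0$.

For a Hermitian $N\times N$ matrix $\X$, let $\br(\X)$ be the vector of diagonal sums $r_k=\sum_nX_{n+k,n}$, $|k|<N$. Define the \emph{spectrum} of $\X$ on the circle by
\[
R_{\X}(z)=\sum_{n,l}X_{nl}z^{n-l}=\sum_{|k|<N}r_kz^k .
\]
Both are linear in $\X$, each determines the other, and $r_0=\tr\X$. For $\X=\x\x^H$ they are the auto-correlation of $\x$ and $|x(z)|^2$.

The $M$-point DFT $\F_M\x$ has entries $x(\phi^m)$, where $\phi=e^{-j2\pi/M}$. Given data $\bb\in\R^M$, put
\[
\Phi(\X)=\sum_{m=0}^{M-1}\bigl(b_m-R_{\X}(\phi^m)\bigr)^2 .
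\]
The least-squares problem and its PhaseLift relaxation are
\begin{align}
\minimize_{\x\in\C^N}~~&\bigl\|\bb-|\F_M\x|^2\bigr\|^2=\Phi(\x\x^H),\label{LS}\\
\minimize_{\X\succeq0}~~&\Phi(\X).\label{PL}
\end{align}
For a given $\X^\circ\succeq0$, the spectral factorization program is
\begin{equation}\label{SF}
\maximize_{\X\succeq0}~~X_{00}\qquad\text{subject to}\quad\br(\X)=\br(\X^\circ).
\end{equation}

The main result of \cite{HES} is spread over several sections, and we collect it in one statement.

\begin{theorem}[Huang, Eldar and Sidiropoulos]\label{main}
Let $M\ge N$ and $\bb\in\R^M$.
\begin{enumerate}
\item[(a)] Problems \eqref{LS} and \eqref{PL} attain their minima, and the minima are equal.
\item[(b)] If $\X^\circ$ solves \eqref{PL}, then \eqref{SF} has exactly one solution. It has the form $\x\x^H$, where $\x$ is minimum phase and solves \eqref{LS}.
\item[(c)] If $M\ge2N-1$, then $\x$ is the only minimum phase solution of \eqref{LS}, up to global phase.
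\item[(d)] Let $\s\in\C^{N-1}$, $\delta\ne0$ and $|\delta|\ge\|\s\|_1$. Then $\y=[\,\delta~s_0~\cdots~s_{N-2}\,]^T$ is minimum phase. If $M\ge2N-1$ and $\bb=|\F_M\y|^2$, then $s_n=\delta\,x_{n+1}/x_0$ for all $n$.
\end{enumerate}
\end{theorem}

Thus two SDPs solve \eqref{LS}. This is the sense in which \cite{HES} solves it in polynomial time.

\section{Spectral factorization}\label{sec:sf}
Suppose that $\bv\in\C^N$ is not minimum phase. Let $a_1,\dots,a_k$ be its zeros in the disc, with multiplicity. Divide them out and define the \emph{reflection} $\bw\in\C^N$ of $\bv$ by
\[
v(z)=q(z)\prod_{i=1}^k(z-a_i),\qquad w(z)=q(z)\prod_{i=1}^k(1-a_i^*z).
\]
On the circle $|z-a|=|1-a^*z|$, and $w_0=q(0)\ne0$. Hence
\begin{equation}\label{reflect}
|w(z)|=|v(z)|\ \text{ on the circle},\qquad |v_0|=|a_1\cdots a_k|\,|w_0|<|w_0| .
\end{equation}

\begin{proposition}\label{key}
For every $\X^\circ\succeq0$, problem \eqref{SF} has exactly one solution. It equals $\x\x^H$ with $\x$ minimum phase.
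\end{proposition}
\begin{proof}
The feasible set is nonempty, and it is compact because the trace is fixed. Let $\X=\A\A^H$ be any solution. Up to scaling, a nonzero vector in the range of $\X$ is $\bv=\A\bu$ with $\|\bu\|=1$. Then $\X-\bv\bv^H=\A(\eye-\bu\bu^H)\A^H\succeq0$. If $\bv$ were not minimum phase, exchanging it for its reflection would give the matrix
\begin{equation}\label{exchange}
\X-\bv\bv^H+\bw\bw^H ,
\end{equation}
which by \eqref{reflect} is feasible and has a larger corner entry. So every vector in the range of $\X$ is minimum phase. In particular, the linear functional $\bv\mapsto v_0$ is injective on the range, which therefore has dimension at most one. Thus $\X=\x\x^H$ with $\x$ minimum phase.

If $\y\y^H$ is also a solution, then $\frac12(\x\x^H+\y\y^H)$ is a solution, so it has rank at most one. Hence $\x$ and $\y$ are linearly dependent. Their norms are equal, so $\x\x^H=\y\y^H$.
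\end{proof}

\section{Convex reformulation}\label{sec:convex}
By Proposition~\ref{key}, the auto-correlations of vectors in $\C^N$ form exactly the convex cone $\{\br(\X):\X\succeq0\}$. Since $\Phi$ depends on $\X$ only through $\br(\X)$, lifting cannot lower the cost.

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
Since $M\ge N$, the mean of the samples $R_{\X}(\phi^m)$ is $\tr\X$. If $\beta$ is the mean of the $b_m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{coercive}
\Phi(\X)\ge M(\tr\X-\beta)^2 .
\end{equation}
So \eqref{PL} has compact sublevel sets and attains its minimum. Let $\X^\circ$ be any solution, and take $\x$ from Proposition~\ref{key}. Then $\Phi(\x\x^H)=\Phi(\X^\circ)\le\Phi(\y\y^H)$ for every $\y\in\C^N$.
\end{proof}

\section{The measurement system}\label{sec:impulse}
It remains to show that a minimum phase signal is the one that \eqref{SF} returns, and that an impulse produces such a signal. Both steps are standard.

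\begin{proof}[Proof of Theorem~\ref{main}(c)]
The cost $\Phi$ is a strictly convex function of the $M$ samples, so any two solutions of \eqref{PL} have the same samples. The difference of their spectra, multiplied by $z^{N-1}$, is then a polynomial of degree at most $2N-2$ with $M$ zeros. So the spectra are equal.

Let $\y$ be a minimum phase solution of \eqref{LS}. By (a), $\y\y^H$ solves \eqref{PL}, so $|y|=|x|$ on the circle. If $\y=\bm{0}$, then $\x=\bm{0}$. Otherwise the rational function $x/y$ has no pole in the disc. It has none on the circle either, since its modulus there is $1$ at all but finitely many points. The maximum principle gives $|x_0|\le|y_0|$. So $\y\y^H$ also solves \eqref{SF}, and $\y\y^H=\x\x^H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
In the disc, $|y(z)-\delta|\le|z|\,\|\s\|_1<|\delta|$, so $\y$ is minimum phase. If $\bb=|\F_M\y|^2$, then $\y$ has zero cost. By (c), $\y$ is a multiple of $\x$, and comparing first entries gives $\y=(\delta/x_0)\x$.
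\end{proof}

This completes the proof of Theorem~\ref{main}. The variants considered in \cite{HES} follow directly.
\begin{enumerate}
\item Zeros may be inserted between $\delta$ and $\s$, since they do not change $\|\s\|_1$.
\item The impulse may be placed after $\s$. The conjugate reversal of that signal has the same Fourier magnitude and is covered by (d).
\item For real signals, restrict \eqref{PL} to real matrices. Then $\br(\X^\circ)$ is real, so the conjugate of the solution of \eqref{SF} is again a solution. By uniqueness that solution is real, and $\x$ can be chosen real.
\end{enumerate}
The condition $M\ge2N-1$ says that $M$ exceeds twice the length of $\s$, as in the summary of the method in \cite{HES}. Exactly twice the length is not enough: for $M=2N-2$, the two signals $1\pm jz^{N-1}$ give the same data.

\section{An algorithm with finite accuracy}\label{sec:alg}
An SDP solver returns only an approximate solution. The resulting error is not analyzed in \cite{HES}, but the exchange \eqref{exchange} controls it too.

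Rescale so that $\|\bb\|\le1$. Let $\Phi_\star$ be the minimum in Theorem~\ref{main}(a), and let $\mathcal K=\{\X\succeq0:\tr\X\le2\}$. For $0<\lambda\le1$, proceed as follows.
\begin{enumerate}
\item Find $\X\in\mathcal K$ that minimizes $\Phi(\X)-\lambda X_{00}$ over $\mathcal K$ to within $4^{-N}\lambda^2$.
\item Let $\p$ be the first column of $\X$ divided by $\sqrt{X_{00}}$, or $\p=\bm{0}$ if $X_{00}=0$.
\item If $\|\p\|^2\le\lambda$, output $\hat\x=\bm{0}$. Otherwise output $\hat x(z)=p(\rho z)$, where $\rho=1-\lambda/\|\p\|^2$.
\end{enumerate}

\begin{proposition}\label{round}
For $M\ge N$, the output $\hat\x$ is minimum phase, and
\[
\bigl\|\bb-|\F_M\hat\x|^2\bigr\|\le\sqrt{\Phi_\star}+6\sqrt{MN^3\lambda}.
\]
\end{proposition}
\begin{proof}
A solution of \eqref{PL} has cost at most $\Phi(\bm{0})\le1$. Its samples, and hence its trace, are therefore at most $2$, so it lies in $\mathcal K$. Comparing $\X$ with it gives $\Phi(\X)\le\Phi_\star+3\lambda$.

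Suppose that $\bv\ne\bm{0}$, $\bv\bv^H\preceq\X$, and $v(a)=0$ with $|a|<1$. The exchange \eqref{exchange} stays in $\mathcal K$ and preserves $\Phi$. By \eqref{reflect} and step~1,
\[
(1-|a|)|w_0|^2\le|w_0|^2-|v_0|^2\le4^{-N}\lambda .
\]
Since $w$ has no zero in the disc, it is $w_0$ times fewer than $N$ factors $1-cz$ with $|c|\le1$. So $\|\bv\|=\|\bw\|\le2^N|w_0|$, and
\begin{equation}\label{gap}
(1-|a|)\,\|\bv\|^2\le\lambda .
\end{equation}

We use \eqref{gap} twice. First, $\Y=\X-\p\p^H$ is positive semidefinite with zero first row, being the remainder after one Cholesky step. Taking $a=0$ and $\bv$ a scaled eigenvector shows that every eigenvalue of $\Y$ is at most $\lambda$. Hence $0\le R_{\Y}\le N\lambda$.

Second, if $\|\p\|^2>\lambda$, taking $\bv=\p$ shows that $p$ has no zero in $|z|<\rho$. So $\hat\x$ is minimum phase. Since $(1-\rho^n)^2\le n(1-\rho)$, we also have $\|\p-\hat\x\|^2\le N\lambda$. Both conclusions are immediate if $\|\p\|^2\le\lambda$.

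Finally, $\|\hat\x\|\le\|\p\|\le\sqrt2$, and $|u(z)|\le\sqrt N\|\bu\|$ on the circle for every $\bu\in\C^N$. So on the circle
\[
\bigl|R_{\X}-|\hat x|^2\bigr|\le N\lambda+N\|\p-\hat\x\|\bigl(\|\p\|+\|\hat\x\|\bigr)\le4\sqrt{N^3\lambda}.
\]
The residual of $\hat\x$ is thus at most $\sqrt{\Phi_\star+3\lambda}+4\sqrt{MN^3\lambda}$, which gives the bound.
\end{proof}

Step~1 can be done by the ellipsoid method \cite[Theorem~2.4]{Bub}. Consider a convex function with values in $[-B,B]$ on a convex body in $\R^d$, where the body lies between two balls whose radii have ratio $\kappa$. The method finds a feasible point within $\eta$ of the minimum using $O(d^2\log(2B\kappa/\eta))$ separation and subgradient steps.

Here $d=N^2$ and $B=O(MN^2)$. The set $\mathcal K$ contains the Frobenius ball of radius $1/N$ about $\eye/N$ and lies in the ball of radius $2$ about $\bm{0}$, so $\kappa=2N$. Separation needs only a trace and symmetric Gaussian elimination. For $0<\varepsilon\le1$, take $\lambda=\varepsilon^2/(36MN^3)$. We obtain a minimum phase signal whose residual is within $\varepsilon$ of optimal, in a number of arithmetic operations polynomial in $M$ and $\log(1/\varepsilon)$.

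\section{Conclusion}
Exchanging a vector in the range of the lifted matrix for its reflection accounts for the three guarantees of \cite{HES}.
\begin{itemize}
\item \emph{Convexity.} At a maximizer no exchange is possible. This forces minimum phase and rank at most one, so the relaxation is exact.
\item \emph{Uniqueness.} The average of two maximizers also has rank at most one, so they coincide. The maximum principle then identifies a signal measured with an impulse.
\item \emph{Algorithm.} At an approximate optimum an exchange gains little, which bounds the rounding error.
\end{itemize}

\appendix

\section{The penalized form of PhaseLift}
Let $M\ge2N-1$, and let $\X_\star=\x\x^H$ be as in Theorem~\ref{main}. Proposition~3 of \cite{HES} asserts that, for some $\lambda>0$, $\X_\star$ solves
\begin{equation}\label{pen}
\minimize_{\X\succeq0}~~\Phi(\X)-\lambda X_{00}.
\end{equation}
This is false whenever $\x\ne\bm{0}$. The function $t\mapsto\Phi(t\X_\star)$ is minimized over $t\ge0$ at $t=1$. Along that ray, the cost in \eqref{pen} therefore has derivative $-\lambda|x_0|^2<0$ at $t=1$. The assertion does hold in the limit.

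\begin{proposition}
For each $\lambda>0$, problem \eqref{pen} has exactly one solution $\X_\lambda$. It equals $\x_\lambda\x_\lambda^H$ with $\x_\lambda$ minimum phase, and $\X_\lambda\to\X_\star$ as $\lambda\to0$.
\end{proposition}
\begin{proof}
Solutions exist by \eqref{coercive}, since $X_{00}\le\tr\X$. As in the proof of Theorem~\ref{main}(c), they all have the same spectrum. Each maximizes $X_{00}$ given that spectrum, so Proposition~\ref{key} gives uniqueness and the stated form. Comparison with $\X_\star$ gives
\[
0\le\Phi(\X_\lambda)-\Phi(\X_\star)\le\lambda\bigl((\X_\lambda)_{00}-|x_0|^2\bigr).
\]
With \eqref{coercive}, this bounds $\X_\lambda$ for $\lambda\le1$. Every limit point as $\lambda\to0$ therefore solves \eqref{PL}, so it has the spectrum of $\X_\star$. Its corner entry is at least $|x_0|^2$, so it equals $\X_\star$.
\end{proof}

\section{Nonnegative spectra}
The discretized formulation in \cite{HES} describes auto-correlations by the condition that $R(z)=\sum_{|k|<N}r_kz^k$ be nonnegative on the circle. Sufficiency of this condition is the Fej\'er--Riesz theorem. We did not use it, but it follows from Proposition~\ref{key} by taking Fej\'er means, a device used by Dritschel \cite{Dri}.

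Let $R\ge0$ be nonzero, and set $r_k=0$ for $|k|\ge N$. For $L\ge N$, consider the $L\times L$ matrix with entries $r_{n-l}/L$. Its quadratic form at $\bu$ is the mean of $R|u|^2/L$ over the circle, so it is positive semidefinite. Its diagonal sums are $(1-|k|/L)r_k$. By Proposition~\ref{key}, they are the auto-correlation of a nonzero minimum phase vector $\x\in\C^L$. If $x$ has degree $d$, its auto-correlation at lag $d$ is $x_dx_0^*\ne0$, so $d<N$. These vectors thus lie in $\C^N$ and have norm $\sqrt{r_0}$. Any limit point as $L\to\infty$ satisfies $|x|^2=R$ on the circle.

\end{document}
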